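# SCORE-UNIFORM MIXING DEPTH OF BLOCK-EXPRESSIVE SINKHORN LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A schedule of fixed-support Sinkhorn layers can mix cotangents perfectly in $\log_2 n$ steps for all scores, but the known schedule leaves each layer only one feasible plan. We determine the depth needed when the scores can change the plan. Consider balanced layers with $n$ columns of mass $1/n$ and rows of mass $2/n$, whose supports contain a partition into complete balanced blocks of at least $D$ rows, where $D\ge2$, $2D\mid n$ and $n\ge4D$. Perfect mixing for all scores is then impossible. The shortest schedule with worst-case Dobrushin coefficient below one has length $\Theta(\log n+D)$. For fixed $\epsilon\in(0,1)$, the shortest schedule with coefficient at most $\epsilon$ has length $\Theta(\log n+D^2)$. That length is $(1+o(1))\log_2n$ when $D=o(\sqrt{\log n})$. The construction uses shifted blocks to evaluate the checks of low-density parity-check codes. The quadratic lower bound extends to nonuniform marginals with a common column marginal, provided no row or column carries more than $1/D$ of its block's mass. For the uniform marginals above, a linear lower bound holds on every biregular support of column degree $D$.

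## 1 INTRODUCTION

Differentiating a balanced Sinkhorn layer gives a Markov kernel on its columns, and a stack of layers transports cotangents by the product of these kernels. Anonymous (2027) characterizes the support schedules for which this product contracts for all scores; see also Forde (2026). The main sparse example is a hypercube schedule that mixes perfectly in $\log_2n$ layers. As that paper points out, its layers have a unique feasible plan, so their scores do nothing. Its other score-uniform certificates force flow through bus rows.

This raises a quantitative question. *If the scores may send every column to any of $D$ rows, how many layers are needed before no choice of scores can prevent mixing?* The supports must be fixed first, and the scores may then exploit the entire schedule. It is not obvious that any depth suffices. Indeed, the hypercube schedule with enlarged blocks fails at every depth (Section 6).

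**Contribution and scope.** We answer the question up to constant factors for supports that contain a partition into complete blocks, with uniform marginals and half as many rows as columns. Contraction needs depth $\Theta(\log n+D)$, and mixing to fixed accuracy needs depth $\Theta(\log n+D^2)$. Blocks of size $o(\sqrt{\log n})$ therefore cost asymptotically nothing. Our schedules have no heavy row and no edge with forced flow. We also prove a quadratic lower bound for block-expressive layers with nonuniform marginals, and a linear one without block structure. All statements concern balanced kernels and unrestricted finite scores.

**Positioning.** Block supports and shifted windows are common attention patterns (Tay et al., 2020; Liu et al., 2021). Two earlier problems also ask for mixing against an adversary. In the cut-matching game (Khandekar et al., 2009), the adversary chooses matchings, but the designer adapts to them. Doron et al. (2023) show that walks on lossless expanders, driven by adversarial weak randomness, accumulate entropy to within a constant of the maximum. Our designer cannot adapt, and our walk must become nearly uniform. Appendix B is in the spirit of their work. We also use parity-check codes (Gallager, 1962), their expansion analysis (Sipser & Spielman, 1996), Cheeger's argument (Levin & Peres, 2017), and spectral profiles (Goel et al., 2006). The new step in the construction is an isoperimetric inequality for sets that move through a window of layers.

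## 2 Expressive Layers and the Worst-Case Window

Let $X$ be a set of $n$ columns. A *layer* consists of a support $\Omega$ and positive probability marginals $a,b$, such that some feasible plan is positive on all of $\Omega$. At a balanced plan $P$, its derivative kernel is

$$M=\operatorname{diag}(b)^{-1}P^\top\operatorname{diag}(a)^{-1}P .$$

A *schedule* is a sequence of $K$ layers with the same $b$. We number them in the order in which a cotangent meets them, so the window kernel is $W=M_1\cdots M_K$.

Write $\tau(W)=\frac12\max_{x,y}\|W_{x\cdot}-W_{y\cdot}\|_1$. This coefficient is submultiplicative, bounds every eigenvalue that has a nonconstant eigenvector, and is at least the total-variation distance from any row to $b$ (Levin & Peres, 2017).

Let $\bar\tau$ be the supremum of $\tau(W)$ over finite scores, chosen separately in each layer. A plan $P$ that is positive on $\Omega$ arises from the scores $\log P$, and such plans are dense. Hence $\bar\tau$ is the *maximum of $\tau(W)$ over all feasible plans*. The windowed face criterion of Anonymous (2027, Theorem 3) is equivalent to $\bar\tau<1$.

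Norms and variances are taken in $L^2(b)$. Each $M$ is self-adjoint with spectrum in $[0,1]$, and

$$\mathcal E(f):=\langle f,(I-M)f\rangle=\sum_i a_i\operatorname{Var}_{P_{i\cdot}/a_i}(f).\tag{1}$$

Logarithms are natural unless marked, and $C$ denotes an absolute constant that may change between uses.

**Definition 1 (Expressive layer).** A layer is *$D$-expressive* if its rows and columns can be partitioned into groups $(I,J)$ with $I\times J\subseteq\Omega$ and $a(I)=b(J)$, such that no row or column carries more than $1/D$ of its group's mass. Further edges between groups are allowed.

**Pooled marginals.** If both marginals are uniform and the layer is square, some feasible plan is a matching and gives $M=I$. We therefore use the marginals of the hypercube example, $a_i=2/n$ and $b_x=1/n$, and call such layers *pooled*. Put $p=nP$, so that columns sum to $1$ and rows to $2$. Then $M$ is symmetric, with

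$$M_{xy}=\tfrac12\sum_ip_{ix}p_{iy}\le\tfrac12,\qquad M_{xx}>0.$$

For $S\subseteq X$ and $s_i=\sum_{x\in S}p_{ix}$, the flow out of $S$ is

$$F(S):=\sum_{x\in S,\,y\notin S}M_{xy}=\tfrac12\sum_is_i(2-s_i)=n\,\mathcal E(\mathbf 1_S).\tag{2}$$

In a pooled $D$-expressive layer, each group has at least $D$ rows and twice as many columns. Every pairing of the columns within groups gives a feasible plan, whose kernel averages each pair. A *block layer* is the minimal example: $X$ is partitioned into blocks of $B=2D$ columns, and each block is joined completely to its own $D$ rows and to no others.

Let $K_{<1}$ and $K_\epsilon$ be the least lengths of a schedule of pooled $D$-expressive layers with $\bar\tau<1$ and $\bar\tau\le\epsilon$, respectively.

**Theorem 1 (Optimal depth).** *Let $D\ge2$, $2D\mid n$ and $n\ge4D$.*

1. *Every schedule of pooled $D$-expressive layers has $\bar\tau>0$.*
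2. *The contraction depth satisfies*
$$\max\{\tfrac12\log_2n,\ 2D\}\le K_{<1}\le C(\log n+D).$$
3. *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that*
$$\max\Big\{\log_2\big((1-\epsilon)n\big),\ \frac{(1-\sqrt\epsilon)^2}{54}D^2\Big\}\le K_\epsilon\le\log_2n+C_\epsilon\big(\sqrt{\log n}\,\log\log n+D^2\big).$$

*Both upper bounds are achieved by block layers.*

Section 3 proves part 1 and the lower bounds. Sections 4 and 5 give the upper bounds up to constant factors, and Appendix B obtains the leading coefficient of $\log_2n$.

## 3 When Scores Can Delay Mixing

**Proposition 1 (Pairing obstructions).** *Under the hypotheses of Theorem 1, a schedule of $K$ pooled $D$-expressive layers has $\bar\tau>0$ and $\bar\tau\ge1-2^K/n$. If $\bar\tau<1$, then $4^K\ge n$, and the schedule uses at least $2D$ distinct partitions of $X$ into groups.*

*Proof.* Given a nonconstant $f$, sort each group by $f$ and pair consecutive columns. Suppose $Mf$ were constant. Then the lowest and highest pairs of each group would have equal means, so $f$ would be constant on each group. This gives $Mf=f$, a contradiction. Applying this choice to layers $K,\dots,1$ in turn makes $Wf$ nonconstant, so $\tau(W)>0$.

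With pairing plans, each row of $W$ has at most $2^K$ positive entries, so $\tau(W)\ge1-2^K/n$. Each row of $WW^\top$ has at most $4^K$ positive entries, and $\tau(W)<1$ requires all $n$ to be positive.

Finally, suppose at most $2D-1$ partitions occur. Requiring $S$ to meet every group evenly imposes at most $(2D-1)n/(2D)\le n-2$ homogeneous linear equations over $\mathbb F_2$. Some solution is neither $\emptyset$ nor $X$. Pair columns within $S$ and within its complement. Both sets are then closed under every kernel, so $\tau(W)=1$. □

The stronger obstructions use one function that every layer nearly preserves. The next lemma is a form of the noncommutative union bound (see Gao, 2015).

**Lemma 1 (Slow functions).** *For any schedule, any feasible plans and any nonconstant $f$,*

$$\sqrt{\tau(W)}\ge1-\Big(\sum_t\mathcal E_t(f)\big/\operatorname{Var}f\Big)^{1/2}.$$

*Proof.* Center $f$. For $\lambda\in[0,1]$, convexity gives $(\lambda u-(1-\lambda)v)^2\le u^2+(1-\lambda)v^2$. Applying this in an eigenbasis of $M$ yields, for every $g$,

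$$\|Mg-f\|^2=\|M(g-f)-(I-M)f\|^2\le\|g-f\|^2+\mathcal E(f).$$

Hence $\|Wf-f\|^2\le\sum_t\mathcal E_t(f)$. The adjoint $W^*=M_K\cdots M_1$ is stochastic. The top eigenvalue of $W^*W$ on centered functions is therefore at most $\tau(W^*W)\le\tau(W)$. Thus $\|Wf\|\le\sqrt{\tau(W)}\,\|f\|$, and the triangle inequality finishes the proof. □

**Theorem 2 (Quadratic delay).** *Let $D\ge2$. Every schedule of $K$ layers that are $D$-expressive, pooled or not, satisfies $\sqrt{\bar\tau}\ge1-\sqrt{54K}/D$.*

*Proof.* Let the values $f(x)$ be independent and uniform on $[0,1]$. Consider a group of mass $\omega$. Lay its columns along $[0,\omega]$ as intervals of length $b_x$, in increasing order of $f$. Lay its rows along the same segment as intervals of length $a_i$, in any order. Let $P_{ix}$ be the length of the overlap. Doing this in every group gives a feasible plan.

Let $R_i$ be the smallest interval containing the values $f(x)$ with $P_{ix}>0$. By (1), the group contributes at most $\frac{\omega}{4D}\sum_i|R_i|^2$ to $\mathcal E(f)$.

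The intervals $R_i$ have disjoint interiors. A column whose value is interior to $R_i$ is assigned wholly to row $i$, so such columns have total mass at most $\omega/D$. Put $c_x=Db_x/\omega\le1$, and let $Y(\theta,\theta')$ be the sum of $c_x$ over the columns of the group with values strictly between $\theta$ and $\theta'$. Then

$$\sum_i|R_i|^2\le\int_0^1\!\!\int_0^1\mathbf 1\{Y(\theta,\theta')\le1\}\,d\theta\,d\theta'.$$

Since $\sum_xc_x=D$ and $1-\mathrm e^{-c}\ge(1-1/\mathrm e)c$ on $[0,1]$,

$$\Pr[Y\le1]\le\mathrm e\,\mathbb E\,\mathrm e^{-Y}\le\mathrm e\exp\big(-(1-1/\mathrm e)D|\theta-\theta'|\big).$$

Integration gives $\mathbb E\sum_i|R_i|^2\le 2\mathrm e/((1-1/\mathrm e)D)\le9/D$. Summing over groups, each layer has $\mathbb E\,\mathcal E_t(f)\le9/(4D^2)$.

Also $\mathbb E\operatorname{Var}f=(1-\sum_xb_x^2)/12\ge1/24$, because $b_x\le1/2$. Some nonconstant $f$ therefore satisfies $\sum_t\mathcal E_t(f)\le54KD^{-2}\operatorname{Var}f$. Apply Lemma 1. □

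**Removing the blocks.** A delay that grows linearly in $D$ does not depend on the presence of complete blocks.

**Theorem 3 (Linear delay on arbitrary supports).** *Suppose each of $K$ pooled layers has a feasible plan with all entries $p_{ix}\le1/D$. Then $\sqrt{\bar\tau}\ge1-\sqrt{CK/D}$. In particular, this holds for biregular supports of column degree at least $D$.*

The proof is in Appendix A.

## 4 Parity-Check Windows

In Sections 4 and 5, $n$ and $D$ satisfy the hypotheses of Theorem 1, and all layers are block layers. Let $\operatorname{odd}_t(S)$ count the blocks of layer $t$ that meet $S$ in an odd number of columns.

**Lemma 2 (Odd blocks leak).** *For every feasible plan, a block that meets $S$ oddly contributes at least $1/2$ to $F(S)$. Hence $\operatorname{odd}_t(S)\le2F_t(S)$.*

*Proof.* Over the rows of the block, $\sum_is_i$ is an odd integer. Therefore

$$\sum_is_i(2-s_i)\ge\sum_i\min(s_i,2-s_i)\ge\operatorname{dist}\Big(\sum_is_i,\,2\mathbb Z\Big)=1.$$

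Now use (2). □

Large blocks make weak parity checks, and a moving set might keep evading them. The remedy is to let two consecutive layers use nearly the same block. Together they test the parity of the small set on which the two blocks differ.

Put $n_0=n/2$, and $n_k=n4^{-k}$ for $k\ge1$.

**Theorem 4 (Isoperimetry for moving sets).** *For each $k\ge0$ there is a window $\mathcal W_k$ of $T_k\le C(1+2^{-k}D)$ block layers with the following property. For all sets $S_0,\dots,S_{T_k}\subseteq X$ with $|S_0|\le n_k$,*

$$|S_0|\le72\sum_{t=1}^{T_k}\big(\operatorname{odd}_t(S_{t-1})+|S_t\triangle S_{t-1}|\big).\tag{3}$$

*Proof.* **Choosing checks.** Set $w=2$ for $k\le7$, and $w=\min(B,2^{k-7})$ for $k\ge8$. We find at most eight partitions of $X$, each into $\lceil n/w\rceil$ parts of even size at most $w$, such that:

> (∗) for every $S$ with $|S|\le n_k$, one of the partitions has at least $|S|/36$ parts that meet $S$ exactly once.

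For $k\le7$, we use Marcus et al. (2015, Theorem 1.2): on any even number of points, there are three perfect matchings whose union, as a multigraph, has second adjacency eigenvalue at most $2\sqrt2$. A set with $|S|\le n/2$ then cuts at least $(3-2\sqrt2)|S|/2\ge|S|/12$ edges. This gives (∗).

For $k\ge8$, apply eight independent uniform permutations to a fixed partition of the required shape. Fix $S$ of size $s\le n_k\le n/(2^{14}w^2)$, and place its elements one at a time. Each lands in an already occupied part with conditional probability at most $2sw/n$. If fewer than $s/2$ parts meet $S$ exactly once, more than $s/4$ such collisions occurred. This has probability at most $2^s(2sw/n)^{s/4}$. The probability that some $S$ fails in all eight partitions is thus at most

$$\sum_{1\le s\le n_k}\Big(\frac{\mathrm en}{s}\Big)^s2^{8s}\Big(\frac{2sw}{n}\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{\mathrm e}{16}\Big)^s<1.$$

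**Testing checks.** Let $q=n/B\ge2$. Take up to $\lfloor q/2\rfloor$ parts of one partition, and split each such part $Z$ into equal halves $Z',Z''$. Choose a block layer that puts all these halves in distinct blocks. Form the next layer by exchanging $Z'$ with $Z''$ for each selected $Z$. The block $A\supseteq Z'$ becomes $A'=A\triangle Z$.

Repeat until every part of every partition has been tested once. Each partition uses at most $2\lceil6B/w\rceil\le14B/w$ layers. Hence $T_k\le112B/w\le C(1+2^{-k}D)$.

**Counting violations.** Suppose $Z$ is tested by $A$ in layer $t$ and $A'$ in layer $t+1$. Modulo $2$,

$$|S_0\cap Z|\equiv|(S_0\triangle S_{t-1})\cap Z|+|S_{t-1}\cap A|+|S_t\cap A'|+|(S_{t-1}\triangle S_t)\cap A'|.$$

If the left side is odd, so is one of the four terms. Count these events over the parts of the partition that (∗) provides for $S_0$.

The parts are disjoint, so the first term is odd for at most $\sum_t|S_t\triangle S_{t-1}|$ of them. The blocks $A'$ used in one layer are disjoint, so the same bound holds for the fourth term. Different tests use different layer–block pairs, so the two middle terms account for at most $\sum_t\operatorname{odd}_t(S_{t-1})$ parts. Thus $|S_0|/36$ is at most twice the sum in (3). □

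## 5 Score-Uniform Certificates for the Schedule

Fix arbitrary feasible plans. Since the kernels are symmetric, the density of a row of the window kernel evolves by $h_t=M_th_{t-1}$.

**Proof of the upper bound in Theorem 1(2).** Let $S_t$ be the support of $h_t$, starting from one column. These sets increase, because the kernels have positive diagonals. By Lemma 2, each odd block adds a column, so $\operatorname{odd}_t(S_{t-1})\le|S_t\setminus S_{t-1}|$. By (3), the window $\mathcal W_k$ enlarges any support of size at most $n_k$ by a factor of at least $1+1/144$.

A bounded number of copies of $\mathcal W_k$ therefore takes every support larger than $n_{k+1}$ to one larger than $n_k$. Do this for $k=\lfloor\log_4n\rfloor,\dots,0$. The total length is $O(\sum_kT_k)=O(\log n+D)$. Every row of $W$ then has more than $n/2$ positive entries, so $\tau(W)<1$ for all feasible plans. □

**Lemma 3 (Contraction at one scale).** *Let $g_0\ge0$ be supported on at most $n_k$ columns, and let $g_t=M_tg_{t-1}$ along $\mathcal W_k$. With $c_0=360^{-2}$,*

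$$\|g_{T_k}\|^2\le(1-c_0/T_k)\|g_0\|^2.$$

*Proof.* Put $E_t=\mathcal E_t(g_{t-1})$. Since the spectrum of $M_t$ lies in $[0,1]$,

$$\|g_t-g_{t-1}\|^2\le E_t\le\|g_{t-1}\|^2-\|g_t\|^2.$$

Let $S_t=\{g_t^2>\theta\}$ for $\theta>0$. By Cauchy–Schwarz,

$$\int_0^\infty|S_t\triangle S_{t-1}|\,d\theta=\sum_x|g_t(x)^2-g_{t-1}(x)^2|\le2n\sqrt{E_t}\,\|g_0\|.$$

We also have $2nE_t=\sum_{x,y}(M_t)_{xy}(g_{t-1}(x)-g_{t-1}(y))^2$. Lemma 2 and Cauchy–Schwarz then give

$$\int_0^\infty\operatorname{odd}_t(S_{t-1})\,d\theta\le\sum_{x,y}(M_t)_{xy}\,|g_{t-1}(x)^2-g_{t-1}(y)^2|\le2\sqrt2\,n\sqrt{E_t}\,\|g_0\|.$$

Integrating (3) over $\theta$ yields $\|g_0\|\le360\sum_t\sqrt{E_t}$. Hence $\sum_tE_t\ge c_0\|g_0\|^2/T_k$, and the claim follows by telescoping. □

**Proposition 2 (Multiscale schedule).** *For each integer $j\ge2$ and each $\delta\in(0,1)$, there is a schedule of at most $C(j+D^2\log(2/\delta))$ block layers with the following property. For all feasible plans, it maps every $h\ge0$ with mean at most one and $\|h\|\le2^j$ to within $L^2$ distance $\delta$ of its mean.*

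*Proof.* Suppose $\|h\|\le2^{k+2}$ with $k\ge1$. By Markov's inequality, $g=(h-4^k)_+$ is supported on at most $n_k$ columns. The kernels preserve order and constants, and $h\le4^k+g$. By Lemma 3, one copy of $\mathcal W_k$ therefore multiplies $\|(h-4^k)_+\|^2$ by at most $1-c_0/T_k$.

After $O(T_k)$ copies, $\|(h-4^k)_+\|\le2^k$. Since $\|\min(h,4^k)\|^2\le4^k$, we obtain $\|h\|\le2^{k+1}$. Running these stages for $k=j-2,\dots,1$ reaches $\|h\|\le4$ with

$$O\Big(\sum_{k}T_k^2\Big)=O(j+D^2)$$

layers.

Now let $\mu$ be a median of $h$. The positive and negative parts of $h-\mu$ are each supported on at most $n_0$ columns. Their images under $\mathcal W_0$ have nonnegative inner product. Lemma 3 thus lowers $\|h-\mu\|^2$ by at least

$$(c_0/T_0)\|h-\mu\|^2\ge(c_0/T_0)\operatorname{Var}h.$$

The mean is preserved, so the variance falls by the same amount. A further $O(T_0\log(2/\delta))$ copies of $\mathcal W_0$ finish the proof. □

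Take $h=n\mathbf 1_{\{x\}}$, $j=\lceil\log_4n\rceil$ and $\delta=\epsilon$. Every row of $W$ is then within total variation $\epsilon/2$ of uniform, so

$$K_\epsilon\le C\big(\log n+D^2\log(2/\epsilon)\big).\tag{4}$$

## 6 Design Consequences

**The affordable block size.** Fix $\epsilon$. In the setting of Theorem 1, $K_\epsilon=O(\log n)$ holds exactly when $D=O(\sqrt{\log n})$. Moreover, $K_\epsilon\sim\log_2n$ when $D=o(\sqrt{\log n})$. The face criterion alone can be met in logarithmic depth up to $D$ of order $\log n$. When $D\gg\sqrt{\log n}$, mixing needs asymptotically more layers than the face criterion does.

**Familiar pooled schedules can fail at every depth.** Let $X=[B]^r$ with $B=2D\ge4$, and let the blocks of each layer be the lines in one coordinate direction. The set $\{1,2\}^r$ meets every line evenly. Thus $\bar\tau=1$ for any order and any number of repetitions. By Proposition 1, alternating between two shifted block patterns also fails.

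**Tails.** Repeat a schedule of length $K$ with $\bar\tau\le1/2$. Any $t$ consecutive layers contain at least $\lfloor t/K\rfloor-1$ complete periods. The source coefficients in the tail bound of Anonymous (2027, Theorem 2), evaluated at balanced kernels, therefore sum to at most $3K$. With (4), this is $O(\log n+D^2)$ for all scores and all depths.

## 7 Construction Cost, Limitations, and Conclusion

**Construction cost.** Each block layer has $nD$ edges. The partitions come from existence arguments, and the constants are large and unoptimized.

**Limitations.** The upper bounds are proved for pooled marginals and balanced plans, and do not cover the two-plan kernels of unconverged cycles. The lower bounds use scores of unbounded size. For general biregular pooled supports of column degree $D$, the lower bound in Theorem 3 is linear while our construction is quadratic, and we do not close this gap. No claim is made about task accuracy or complete network gradients.

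**Conclusion.** Sinkhorn layers can mix for all scores without a rigid plan or a forced bus. For pooled block-expressive layers, giving each column $D$ choices rules out perfect mixing. It makes the optimal depth $\Theta(\log n+D)$ for contraction and $\Theta(\log n+D^2)$ for mixing to fixed accuracy.

## A Slow Sets on Arbitrary Supports

Without blocks there is no sorted plan. We instead minimize a penalized flow and apply the second-order optimality condition. The test direction is a Gaussian vector in a subspace of small codimension, as in discrepancy theory (Lovett & Meka, 2015). In this appendix, $|\cdot|$ denotes the unweighted Euclidean norm of a vector.

**Lemma A.1 (A plan with small flow).** *Let $\log D\ge4$, let $p^0$ be a feasible pooled plan with entries at most $1/D$, and let $S\subseteq X$. Call row $i$ lopsided if $\sum_{x\in S}p^0_{ix}\notin[\frac12,\frac32]$, and put*

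$$\beta=n/D+\#\{\text{lopsided rows}\}.$$

*Then some feasible plan has $F(S)\le8\mathrm e^{16}\beta$.*

*Proof.* Consider feasible plans $p$ supported inside the support of $p^0$. Split each row into two halves $\alpha=(i,S)$ and $\alpha=(i,S^c)$. Let $s_\alpha$ be the mass of a half and $\pi_\alpha$ its normalized distribution on $X$, omitting halves of mass zero. Define

$$H=\sum_\alpha s_\alpha\operatorname{KL}(\pi_\alpha\|\pi^0_\alpha),\qquad\Psi=H+\beta\log D,$$

$$N=\sum_\alpha s_\alpha\pi_\alpha\pi_\alpha^\top,\qquad Q=\operatorname{tr}N.$$

The function $H$ is continuous and nonnegative, and it vanishes at $p^0$. The matrix $N$ is symmetric, stochastic and positive semidefinite.

**Entropy controls the trace.** In a row that is not lopsided, $\pi^0_\alpha\le2/D$ entrywise. Use the entropy inequality

$$\pi^\top\psi\le\operatorname{KL}(\pi\|\pi^0)+\sum_x\pi^0_x(\mathrm e^{\psi_x}-1)$$

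with $\psi=\pi\log D$. Since $D^u-1\le u\log D+Du^2$ on $[0,1]$, it gives

$$|\pi|^2\log D\le\operatorname{KL}(\pi\|\pi^0)+\frac{2\log D}{D}+2|\pi|^2.$$

Thus $|\pi|^2\le2\operatorname{KL}(\pi\|\pi^0)/\log D+4/D$. Each lopsided row contributes at most $2$ to $Q$, and $\sum_\alpha s_\alpha=n$. Therefore

$$Q\le4\Psi/\log D.\tag{A.1}$$

**The minimizer.** Write $F=F(S)$, and let $p$ minimize $F\Psi^\lambda$, where $\lambda=(\log D)/16$. We may assume $F(p)>\beta$. Since $F(p^0)\le n\le D\beta$, comparison with $p^0$ gives $\Psi(p)\le\mathrm e^{16}\beta\log D$. By (A.1), $Q\le4\mathrm e^{16}\beta$. It remains to prove $F\le2Q$.

**A feasible direction.** Put $\sigma_i^2=s_{(i,S)}s_{(i,S^c)}\le1$, so that $\sum_i\sigma_i^2=2F$. For a vector $\xi$ indexed by rows, set

$$\dot s_{(i,S)}=-\dot s_{(i,S^c)}=\sigma_i\xi_i,\qquad G\xi=\sum_\alpha\dot s_\alpha\pi_\alpha.$$

Both halves of row $i$ satisfy $\sigma_i^2\le2s_\alpha$, and their distributions have disjoint supports. Hence $\operatorname{tr}G^\top G\le2Q$.

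Let $\mathcal L$ be the span of the eigenvectors of $N$ with eigenvalue at most $1/2$. It has codimension at most $2Q$, and so does $G^{-1}\mathcal L$. Let $\xi$ be a standard Gaussian vector in $G^{-1}\mathcal L$, and let $\psi\in\mathcal L$ solve $(I-N)\psi=G\xi$. Define

$$\dot p_{\alpha x}=\dot s_\alpha\pi_{\alpha x}-s_\alpha\pi_{\alpha x}(\psi_x-\pi_\alpha^\top\psi).$$

This changes the mass of half $\alpha$ at rate $\dot s_\alpha$, so it preserves row sums. Its column sums are $G\xi-(I-N)\psi=0$. It vanishes wherever $p$ does. Thus $p+u\dot p$ is feasible for all small $|u|$, and $F$ and $\Psi$ are smooth along this line.

**Second derivatives.** At $u=0$, formula (2) gives $F''=-\sum_i\sigma_i^2\xi_i^2$. Also,

$$\Psi''=\sum_{\alpha,x}\frac{\dot p_{\alpha x}^2}{p_{\alpha x}}-\sum_\alpha\frac{\dot s_\alpha^2}{s_\alpha}=\sum_\alpha s_\alpha\operatorname{Var}_{\pi_\alpha}\psi=\psi^\top(I-N)\psi\le2|G\xi|^2.$$

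The covariance of $\xi$ is an orthogonal projection of corank at most $2Q$. Therefore $-\mathbb EF''\ge2F-2Q$ and $\mathbb E\Psi''\le4Q$.

Minimality implies

$$0\le(\log F+\lambda\log\Psi)''\le F''/F+\lambda\Psi''/\Psi.$$

Taking expectations and using (A.1),

$$\frac{2F-2Q}{F}\le\frac{4\lambda Q}{\Psi}\le1.$$

Hence $F\le2Q$. □

**Proof of Theorem 3.** If $\log D<4$, the claim is trivial once $C\ge\mathrm e^4$. Otherwise let $S$ be a uniformly random subset of $X$.

In each layer, $\sum_{x\in S}p^0_{ix}$ has mean one and variance at most $1/(2D)$. By Chebyshev's inequality, a row is lopsided with probability at most $2/D$, so $\mathbb E\beta\le2n/D$. Lemma A.1 and (2) supply plans, depending on $S$, with

$$\mathbb E\,\mathcal E_t(\mathbf 1_S)\le16\mathrm e^{16}/D.$$

Also $\mathbb E\operatorname{Var}\mathbf 1_S\ge1/8$. Both the energy and the variance vanish when $S$ is $\emptyset$ or $X$. Some nonconstant $\mathbf 1_S$ therefore satisfies

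$$\sum_t\mathcal E_t(\mathbf 1_S)\le128\mathrm e^{16}(K/D)\operatorname{Var}\mathbf 1_S.$$

Apply Lemma 1. □

## B The Leading Constant

We prove the upper bound in Theorem 1(3). Put $\ell=\log_2n$. If $D>\ell$, or if $n$ is bounded in terms of $\epsilon$, then (4) suffices. Assume therefore that $D\le\ell$ and that $n$ is large in terms of $\epsilon$. Set

$$T=\lceil\ell\rceil+1,\qquad L=\log_2(BT^2),\qquad\Lambda=12/\epsilon,\qquad\eta=\ell^{-1/2},\qquad s=n2^{-\Lambda L\sqrt\ell}.$$

Then $L=O(\log\ell)$ and $s=n^{1-o(1)}$. We use $T$ initial layers to dilute most of a point mass, and then apply Proposition 2.

**A locally sparse sequence of partitions.** Given $T$ block layers, form a multigraph whose vertices are the pairs (layer, block). For each $t<T$ and each column $x$, draw an edge from the block of $x$ in layer $t$ to its block in layer $t+1$. We claim the layers can be chosen so that

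> (∗∗) every set of $u\le s$ vertices spans at most $(1+\eta)u$ edges.

Choose the labeled partitions independently and uniformly, and fix a set of $u\le s$ vertices. Expose its at most $uB$ outgoing edges one at a time. Each ends in the set with conditional probability at most $2uB/n$.

Let $r=\lceil(1+\eta)u\rceil$. Since $2\mathrm eB^2u/n\le1$, the probability that at least $r$ edges end in the set is at most

$$\binom{uB}{r}\Big(\frac{2uB}{n}\Big)^r\le\Big(\frac{2\mathrm eB^2u}{n}\Big)^{(1+\eta)u}.$$

There are at most $(\mathrm eTn/u)^u$ such sets, and $(u/n)^\eta\le2^{-\Lambda L}\le B^{-4}T^{-8}$. The total failure probability is at most $\sum_{u\ge1}(4\mathrm e^3T^{-7})^u<1$, which proves (∗∗).

**Marking diluted mass.** Fix any feasible plans and a starting column, and run the walk with kernels $M_1,\dots,M_T$. It visits one vertex $v_t$ in each layer. Its position after step $t$ specifies the edge from $v_t$ to $v_{t+1}$.

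Put $\rho=T/s<1$. Layer by layer, let $\nu(v)$ be the probability of arriving at $v$ unmarked. Call $v$ *heavy* if $\nu(v)>\rho$, and mark the walk when it first arrives at a vertex that is not heavy. Since $\sum_v\nu(v)\le T$, there are at most $s$ heavy vertices.

For an edge $e$ from a heavy vertex $u$ to a heavy vertex $v$, let $\nu(e)$ be the probability of traversing it unmarked. The bound $M_{xy}\le1/2$ gives $\nu(e)\le\nu(u)/2$. Beyond the first layer, the mass of a heavy vertex is the sum of the masses on its incoming edges of this kind. Sums over $e$ below range over these edges.

Apply (∗∗) to the sets $\{v\text{ heavy}:\nu(v)>\theta\}$ and integrate over $\theta>0$:

$$\sum_{e=(u,v)}\min\{\nu(u),\nu(v)\}\le(1+\eta)\sum_{v\text{ heavy}}\nu(v)\le\eta T+1+\sum_e\nu(e).$$

For $\nu(e)>0$, put $r_e=\nu(e)/\nu(v)\le1$. Subtracting the last sum and using $\nu(u)\ge2\nu(e)$ gives

$$\sum_e\nu(e)\min\{1,\ 1/r_e-1\}\le1+\eta T\le3\sqrt\ell.\tag{B.1}$$

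**Most walks are marked.** Edges with $r_e<2^{-L}$ carry total mass at most $BT2^{-L}=1/T$. Every other edge satisfies

$$\log_2(1/r_e)\le L\min\{1,\ 1/r_e-1\}.$$

Along a walk that is never marked, $\nu(v_1)=1$, $\nu(v_T)>\rho$, and $\nu(v_{t+1})\le\nu(v_t)/(2r_{e_t})$. Therefore

$$\sum_{t<T}\log_2(1/r_{e_t})\ge T-1+\log_2\rho\ge\Lambda L\sqrt\ell.$$

By (B.1) and Markov's inequality, the walk remains unmarked with probability at most $1/T+3/\Lambda\le\epsilon/2$.

**Completing the schedule.** The mass first marked in a given layer is at most $\rho$ at each column. Doubly stochastic kernels preserve this bound. After $T$ layers, the marked mass therefore has density

$$h\le nT\rho=T^22^{\Lambda L\sqrt\ell},$$

and its mean lies in $[1-\epsilon/2,1]$. Thus $\|h\|\le2^j$ for some $j=O_\epsilon(\sqrt\ell\log\ell)$ that depends on neither the starting column nor the plans.

Append the schedule of Proposition 2 with $\delta=\epsilon/2$. Every row of the resulting kernel dominates $(1-\epsilon/2)b$, up to a deficit of total mass at most $\delta/2$. Any two rows thus share mass at least $1-\epsilon$, so $\bar\tau\le\epsilon$. The total length is

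$$T+O_\epsilon(\sqrt\ell\log\ell+D^2),$$

which completes the proof of Theorem 1. □
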